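# Inference for kernel individualized treatment rules with multistate processes, without uniqueness or margin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistate outcomes allow a treatment rule to reflect how a patient weighs quality against length of life. Bakoyannis (2022) estimated such rules by outcome weighted learning and showed that the estimated value of the estimated rule is asymptotically normal. That theorem covers linear rules, finitely many preferences, and a fixed distribution whose optimal decision function is unique and has no mass on its boundary. We prove a corresponding theorem for the universally consistent Gaussian kernel rule, simultaneously over a continuum of preferences, with no uniqueness or margin condition and no sample splitting. The treatments may be exactly tied in a large part of the population. We require a continuous covariate and a penalty that decays at a sufficiently slow polynomial rate. For the unmodified rule with continuous covariates, the normal expansion holds if and only if the treatment effect is not identically zero. Moving the decision threshold from zero to any other constant in $(-1,1)$ removes this exception and yields confidence bands that are asymptotically exact uniformly over the model. With a randomly drawn threshold and finitely many preferences, any bounded covariates and any penalty of larger order than $n^{-1/2}$ are allowed, and this order is sharp.

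## 1 Introduction

In trials of chronic disease, a patient's course is often recorded as a path through several health states, such as stable disease, tumor response and progression. An individualized treatment rule (ITR) uses baseline covariates to choose the treatment under which this path is expected to be most favorable. What is favorable depends on the patient and can be described by preference weights on the states. Before an estimated rule is used, one needs a confidence interval for its value, the mean weighted time that future patients would obtain by following it. Because trials are small, it is desirable to learn and evaluate the rule on the same patients.

Bakoyannis (2022) developed outcome weighted learning (Zhao et al., 2012, 2015) for right-censored multistate processes. The main inferential result there, Theorem 4, says that the error in the estimated value of the estimated rule is asymptotically the same as if the rule had been fixed in advance. Wald intervals follow. The theorem has four restrictions:

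- The decision function is linear, whereas consistency for general distributions is obtained with the Gaussian kernel.
- The population minimizer is unique and vanishes with probability zero.
- The set of preferences is finite.
- The conclusion is pointwise in the distribution.

For a flexible rule, the second restriction corresponds to excluding *exceptional laws* (Robins, 2004), under which the treatments are tied in a subpopulation. Ties arise when some patients do not respond. They also arise when a treatment trades time in one state for time in another at a constant rate within a subgroup, since some preference then balances the trade exactly.

Existing approaches to this nonregularity fall into three groups. The first keeps a parametric rule and changes the interval, by bootstrapping bounds (Laber and Murphy, 2011) or by resampling fewer than $n$ observations (Chakraborty et al., 2014). The second changes the estimator and targets the optimal value. It includes sequential evaluation (Luedtke and van der Laan, 2016), subsample aggregation (Shi et al., 2020), softmax smoothing (Whitehouse et al., 2025) and strictly convex surrogate losses (Liu et al., 2025). Within this group, Whitehouse et al. (2026) dispense with both uniqueness and margin conditions, using sequential refitting over classes of finite Vapnik–Červonenkis (VC) dimension. The third group assumes that the learning algorithm is stable (Bayle et al., 2020; Chen et al., 2022; Jia et al., 2024). However, stability of a decision function does not imply stability of its sign when ties are present. For kernel methods, Hable (2012) proved asymptotic normality of the decision function with a smooth loss and a penalty that does not vanish. We know of no result that justifies the ordinary Wald interval for a universally consistent kernel rule, learned and evaluated on the full sample, at exceptional laws.

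This article provides such a result and removes all four restrictions. The central observation is that a Gaussian kernel decision function is analytic, so it cannot remain close to zero in a tied subpopulation while being of order one elsewhere. A sufficiently regularized decision function also cannot remain close to a nonzero constant, whatever the distribution. We quantify both facts and derive simultaneous confidence bands from them. We also show where the conclusion fails, and we extend the theorem for linear rules. The proofs use the known stability of support vector machines (Bousquet and Elisseeff, 2002; Steinwart and Christmann, 2008) and classical techniques for sublevel sets (Carbery et al., 1999; Nazarov et al., 2003). Thresholding has been used against nonregularity in Q-learning (Chakraborty et al., 2010), and random thresholds are a standard device in replicable learning (Impagliazzo et al., 2022).

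## 2 Methodology

### 2.1 Notation and data

We use the model of Bakoyannis (2022). Let $\{X(t):t\in[0,\tau]\}$ be a process with states $1,\dots,S$. Let $A\in\{-1,1\}$ be the treatment and $Z\in\mathcal Z\subset\mathbb R^p$ the covariates, with distribution $\mu$. For a preference $w\in[0,1]^S$, the benefit process and the utility are

$$Y_w(t)=\sum_{j=1}^S w_jI\{X(t)=j\},\qquad U_w=\int_0^\tau Y_w(t)\,dt .$$

The preferences of interest form a compact set $\mathcal W\subset[0,1]^S$.

Let $T$ be the minimum of $\tau$ and the absorption time. Let $C$ be the censoring time, with cumulative hazard $\Lambda_0$, and put $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of

$$D=\big(Z,A,\tilde T,\Delta,\{X(t)I(C\ge T\wedge t):t\in[0,\tau]\}\big).$$

We write $P$ for expectation over $D$, $\mathbb P_n$ for the sample average, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

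### 2.2 ITR estimation with a decision threshold

Let $X^*(\cdot;1)$ and $X^*(\cdot;-1)$ be the potential processes. The trial satisfies the following assumptions, for a constant $c_0>0$.

- **A1.** $X(\cdot)=X^*(\cdot;A)$.
- **A2.** $A$ is independent of $\{X^*(\cdot;1),X^*(\cdot;-1),Z\}$.
- **A3.** $\pi_0=P(A=1)\in[c_0,1-c_0]$.

The value $\mathcal V_w(d)$ of a rule $d:\mathcal Z\to\{-1,1\}$ is the mean utility of $X^*(\cdot;d(Z))$. Define the treatment effect

$$\kappa_w(z)=E(U_w\mid Z=z,A=1)-E(U_w\mid Z=z,A=-1).$$

With $\operatorname{sgn}(0)=1$, the rule $d_w^*=\operatorname{sgn}(\kappa_w)$ is optimal, and

$$\mathcal V_w(d_w^*)-\mathcal V_w(d)=E\big[|\kappa_w(Z)|\,I\{d(Z)\ne d^*_w(Z)\}\big].$$

The law is exceptional at $w$ if $P\{\kappa_w(Z)=0\}>0$.

Put $g=A\pi_0+(1-A)/2$ and

$$\xi_w(u)=\frac{I(\tilde T\ge u)}{g}\int_u^\tau Y_w(t)I(C\ge T\wedge t)e^{\Lambda_0(\tilde T\wedge t)}\,dt,\qquad \xi_w=\xi_w(0).$$

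Under independent censoring, $E(\xi_w\mid X,A,Z)=U_w/g$. Define $\hat\xi_w$ by substituting the sample proportion $\hat\pi_n$ for $\pi_0$ and the Nelson–Aalen estimator $\hat\Lambda_n$ for $\Lambda_0$.

The class $\mathcal F$ is one of two reproducing kernel Hilbert spaces (RKHS). The *Gaussian class* has kernel $k(z_1,z_2)=\exp(-\sigma\|z_1-z_2\|^2)$, with $\sigma>0$ fixed. The *linear class* has kernel $1+z_1'z_2$, so its norm is the Euclidean norm of the coefficients. Let $\phi(x)=\max(0,1-x)$ and $\mathcal R_{\phi,w}(f)=P\xi_w\phi\{Af(Z)\}$. For a nonrandom penalty $\lambda_n>0$, define

$$\hat f_{n,w}=\arg\min_{f\in\mathcal F}\big[\mathbb P_n\hat\xi_w\phi\{Af(Z)\}+\lambda_n\|f\|^2\big],\qquad f_{n,w}=\arg\min_{f\in\mathcal F}\big[\mathcal R_{\phi,w}(f)+\lambda_n\|f\|^2\big].$$

For a threshold $\theta\in(-1,1)$, the estimated rule and its population counterpart are

$$\hat d_{n,w}=\operatorname{sgn}(\hat f_{n,w}-\theta),\qquad d_{n,w}=\operatorname{sgn}(f_{n,w}-\theta).$$

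The choice $\theta=0$ gives the estimator of Bakoyannis (2022). The rule $d_{n,w}$ does not depend on the data, and we never assume that it converges.

### 2.3 Estimation of the value function

With $h_d=I\{A=d(Z)\}$ we have $\mathcal V_w(d)=P\xi_wh_d$. Put

$$\hat{\mathcal V}_{n,w}(d)=\mathbb P_n\hat\xi_wh_d,\qquad G_{n,w}(d)=\sqrt n\{\hat{\mathcal V}_{n,w}(d)-\mathcal V_w(d)\}.$$

Let $y(u)=P(\tilde T\ge u)$ and $M(u)=(1-\Delta)I(\tilde T\le u)-\Lambda_0(\tilde T\wedge u)$. For a bounded function $h$ of $(A,Z)$, the influence function of $\mathbb P_n\hat\xi_wh$ is

$$\psi_w(h)=\xi_wh-P\xi_wh-P(\xi_whA/g)\{I(A=1)-\pi_0\}+\int_0^\tau\frac{P\{\xi_w(u)h\}}{y(u)}\,dM(u).$$

For $h=h_d$, this is the influence function of Bakoyannis (2022), rearranged by Fubini's theorem. Its empirical version $\hat\psi_w(h)$ replaces $(P,\pi_0,\Lambda_0)$ by $(\mathbb P_n,\hat\pi_n,\hat\Lambda_n)$ throughout. The variance estimator is $\hat s_w^2=\mathbb P_n\hat\psi_w(h_{\hat d_{n,w}})^2$.

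## 3 Theoretical Properties

Conditions C1–C4 are stated in Appendix A. Conditions C1 and C2 are independent censoring and bounded covariates. Under C3, $Z$ has $q\ge1$ continuous coordinates with a bounded density, and its other coordinates define finitely many strata. Condition C4 bounds the conditional variance of the utility from below. None of them restricts the treatment effect. A statement holds *uniformly* if it holds along every sequence of distributions that satisfy the listed assumptions with the same constants.

We first show that the threshold does not affect consistency.

**Theorem 1.** *Assume A1–A3, C1 and C2, and let $\mathcal F$ be the Gaussian class. If $\lambda_n\to0$ and $\lambda_n\sqrt{n/\log n}\to\infty$, then for every $\bar\theta<1$,*

$$\sup_{|\theta|\le\bar\theta}\ \sup_{w\in\mathcal W}\{\mathcal V_w(d_w^*)-\mathcal V_w(\hat d_{n,w})\}=o_p(1).$$

*For finite $\mathcal W$, the factor $\log n$ can be omitted.*

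Appendix A.1 contains the proof. The effect of learning and evaluating on the same data is measured by

$$\rho_n=\sup_{w\in\mathcal W}\big|G_{n,w}(\hat d_{n,w})-G_{n,w}(d_{n,w})\big|.$$

Our main result is that this effect is negligible.

**Theorem 2.** *Assume A1–A3 and C1–C3, and let $\mathcal F$ be the Gaussian class. Fix $\theta\in(-1,1)$, and put $b=2$ if $\theta=0$ and $b=4$ otherwise. Suppose that $\lambda_n\to0$ and $\lambda_n\ge n^{-a}$, where $0<a<1/\{b(q+2)\}$. Let*

$$0<\gamma<\gamma_0=\tfrac12\{1/(ab)-q-2\}.$$

*(i) Let $\theta=0$. Suppose that, for each $w\in\mathcal W$, the event $\kappa_w(Z)\neq0$ has positive probability in every stratum. Then $\rho_n=O_p\{(\log n)^{-\gamma}\}$.*

*(ii) Let $\theta\ne0$. Then $\rho_n=O_p\{(\log n)^{-\gamma}\}$ uniformly, with no further condition, even for $\mathcal W=[0,1]^S$.*

*In both cases, if the distribution is fixed and is not exceptional at $w\in\mathcal W$, then $G_{n,w}(\hat d_{n,w})-G_{n,w}(d_w^*)=o_p(1)$.*

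The proof is in Appendix A.2. The last assertion is the conclusion of Theorem 4 in Bakoyannis (2022), with the globally optimal rule in place of a linear one. Part (i) concerns the unmodified estimator and allows the tied subpopulation to have any probability less than one. Part (ii) also covers a complete absence of treatment effect and every sequence of local alternatives to it.

For finitely many preferences, drawing the threshold once at random removes condition C3 and widens the range of penalties.

**Theorem 3.** *Assume A1–A3, C1 and C2. Let $\mathcal F$ be either class and let $\mathcal W$ be finite. Let $\theta$ be uniform on $[-\bar\theta_n,\bar\theta_n]\subset(-1,1)$ and independent of the data, where $\bar\theta_n\lambda_n\sqrt n\to\infty$. Then, uniformly,*

$$\rho_n=O_p\{(\bar\theta_n\lambda_n\sqrt n)^{-1/2}\}.$$

This is proved in Appendix A.3. The next theorem identifies situations in which no such expansion exists.

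**Theorem 4.** *Assume A1–A3, C1, C2 and C4 with $\mathcal W=\{w\}$, and let $\mathcal F$ be the Gaussian class. In each of the following cases, no sequence of rules $d_n$ independent of the data satisfies $G_{n,w}(\hat d_{n,w})-G_{n,w}(d_n)=o_p(1)$.*

*(i) $\theta=0$, $\kappa_w(Z)=0$ almost surely, and $\liminf\sqrt n\lambda_n>0$.*

*(ii) $\theta$ is fixed or random with $|\theta|\le\bar\theta<1$, $\kappa_w(Z)=0$ almost surely, and $\sqrt n\lambda_n\to c\in(0,\infty)$.*

*(iii) $\theta\ne0$ is fixed and $\lambda_n=n^{-a}$ with $1/4<a<1/2$, for a suitable $w$ and a suitable sequence of distributions that also satisfy C3 with $p=q=1$.*

The proof is in Appendix A.4. When all covariates are continuous, case (i) shows that the condition in Theorem 2(i) is necessary as well as sufficient. Case (ii) shows that the order $n^{-1/2}$ in Theorem 3 is sharp. Case (iii) shows that a fixed threshold requires polynomially more regularization than a random one.

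For linear rules, a more routine argument gives the following extension, proved in Appendix A.5.

**Theorem 5.** *Assume A1–A3, C1 and C2. Let $\mathcal F$ be the linear class, $\theta=0$ and $\lambda_n\to0$. Suppose that, for each $w\in\mathcal W$, the minimizers of $\mathcal R_{\phi,w}$ form a nonempty bounded set, and each minimizer $f$ satisfies $P\{f(Z)=0\}=0$. Then $\rho_n=o_p(1)$ if either*

*(i) $\sqrt n\lambda_n\to\infty$, or*

*(ii) each $\mathcal R_{\phi,w}$ has a unique minimizer $\tilde f_w$.*

*In case (ii), $d_{n,w}$ may be replaced by $\operatorname{sgn}(\tilde f_w)$.*

Theorem 4 of Bakoyannis (2022) corresponds to case (ii) with finite $\mathcal W$ and the additional requirement $n\lambda_n\to\infty$.

We now construct confidence bands. If $\mathcal W$ is finite, put $\mathcal W_n=\mathcal W$. Otherwise let $\mathcal W_n\subset\mathcal W$ be a $1/n$-net with $O(n^S)$ points. Let $e_1,\dots,e_n$ be independent standard normal variables. Let $\hat c_\alpha$ be the $1-\alpha$ quantile, given the data and $\theta$, of

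$$T_n^*=\max_{w\in\mathcal W_n}\frac1{\sqrt n\,\hat s_w}\Big|\sum_{i=1}^ne_i\hat\psi_w(h_{\hat d_{n,w}})(D_i)\Big|.$$

For finite $\mathcal W$, this is the critical value used by Bakoyannis (2022).

**Theorem 6.** *Assume C4. Suppose that either $\mathcal W$ is finite and the hypotheses of Theorem 2, 3 or 5 hold, or the hypotheses of Theorem 2 hold with $a<1/\{b(q+3)\}$. Then, for $\alpha\in(0,1)$,*

$$P\Big\{\big|\hat{\mathcal V}_{n,w}(\hat d_{n,w})-\mathcal V_w(\hat d_{n,w})\big|\le \hat c_\alpha\hat s_w/\sqrt n\ \text{ for all }w\in\mathcal W\Big\}\to1-\alpha .$$

*In the settings of Theorems 2(ii) and 3, the convergence is uniform.*

The proof is in Appendix A.6. Since $\hat c_\alpha\le\{2\log(2|\mathcal W_n|/\alpha)\}^{1/2}$, the width is $O_p(n^{-1/2})$ for finite $\mathcal W$ and $O_p(\sqrt{\log n/n})$ in general. Simultaneous coverage allows a patient to choose a preference after seeing the band.

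## 4 Discussion

Ties between treatments need not invalidate the simplest form of inference for an estimated rule. With a Gaussian kernel, enough regularization and a nonzero threshold, all patients can be used both to learn a universally consistent rule and to evaluate it. The resulting band has asymptotically exact coverage uniformly over the model.

These guarantees have costs. Theorem 2 requires a larger penalty than the condition $n\lambda_n\to\infty$ used for linear rules, and its error bound is only logarithmic. Theorem 4 shows that some restriction on the penalty is unavoidable for a uniform expansion, but we have not found the best exponent for a fixed threshold. For $q=1$ and $\theta\ne0$, the expansion holds uniformly for $a<1/12$ and can fail for $1/4<a<1/2$. A nonzero threshold also favors one treatment when all effects are of smaller order than $\lambda_n$, so its sign should be chosen in favor of standard care.

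As in Bakoyannis (2022), the target is the value of the estimated rule rather than the optimal value. Our results do not cover cross-validated penalties, bandwidths that change with $n$, or the jackknife value estimator. We have not studied finite-sample performance numerically.

## Appendix A: Proofs

The regularity conditions are as follows.

- **C1.** $C$ is independent of $(X(\cdot),A,Z)$, $\Lambda_0$ is continuous on $[0,\tau]$ with $\Lambda_0(0)=0$, and $y(\tau)\ge c_0$.
- **C2.** $\mathcal Z$ is compact.
- **C3.** $\mathcal Z=\mathcal B\times\mathcal D$, where $\mathcal B=\{x\in\mathbb R^q:\|x\|\le r\}$, $q\ge1$, and $\mathcal D\subset\mathbb R^{p-q}$ is finite. The law $\mu$ has a density at most $1/c_0$ with respect to the product of Lebesgue and counting measure. The strata are the sets $\mathcal B\times\{v\}$, $v\in\mathcal D$.
- **C4.** $\operatorname{Var}(U_w\mid A,Z)\ge c_0$ almost surely for each $w\in\mathcal W$.

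The bound on $y(\tau)$ is the usual requirement for the Nelson–Aalen expansion and is implicit in Bakoyannis (2022). The density in C3 may vanish on any part of $\mathcal Z$.

Throughout, $K$ denotes a constant that may change from line to line. It does not depend on $n$, on $w$, or on the distribution beyond the constants in the assumptions. "With high probability" means with probability tending to one, and outer probability is used where needed. We write $k_z=k(\cdot,z)$, and $\xi^{(j)}$ for $\xi_w$ at the $j$th unit vector. Thus $\xi_w=\sum_jw_j\xi^{(j)}$, $0\le\xi_w\le K$, and $\|f\|_\infty\le K\|f\|$ on $\mathcal F$.

We use four published results.

**(R1)** (Pinelis, 1994, Theorem 3.5.) If $\zeta_1,\dots,\zeta_n$ are independent centered elements of a separable Hilbert space with $\|\zeta_i\|\le c$, then $P(\|n^{-1/2}\sum_i\zeta_i\|\ge x)\le2e^{-x^2/(2c^2)}$.

**(R2)** (Zhou, 2002, Proposition 1.) On a fixed compact subset of $\mathbb R^m$, the ball of radius $R$ in the Gaussian RKHS has supremum-norm covering numbers satisfying $\log N(\eta)\le K\log^{m+1}(eR/\eta)$ for $0<\eta\le R$.

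**(R3)** (van der Vaart and Wellner, 1996, Lemma 3.4.2.) Suppose that $Ph^2<\delta$ and $|h|\le c$ for all $h\in\mathcal H$. Then $E\sup_{\mathcal H}|\mathbb G_nh|\le K\mathcal J\{1+c\mathcal J/(\delta\sqrt n)\}$, where
$$\mathcal J=\int_0^{\sqrt\delta}\{1+\log N_{[\,]}(x,\mathcal H,L_2(P))\}^{1/2}dx.$$

**(R4)** (Chernozhukov et al., 2017, Proposition 2.1, Corollary 4.2 and Lemma A.1.) Consider $m\le n^K$ centered functions with unit variance, all bounded by $K$. Let $F_n$ be the distribution function of the largest absolute coordinate of a centered Gaussian vector with the same covariance. Then the Kolmogorov distance between $F_n$ and the law of $\max|\mathbb G_nh|$ tends to zero. The same holds in probability for the conditional law of $\max|n^{-1/2}\sum_ie_i\{h(D_i)-\mathbb P_nh\}|$. Both statements are uniform over such collections and distributions. Moreover, $F_n(x+\eta)-F_n(x)\le K\eta\sqrt{1+\log m}$.

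We begin with three lemmas, all of which hold uniformly. The first controls the nuisance estimators and is proved in Appendix B. Let $\hat y(u)=\mathbb P_nI(\tilde T\ge u)$.

**Lemma 1.** *Assume A1–A3 and C1, and let $h,h'$ denote functions of $(A,Z)$ bounded by one.*

*(a) $r_n=|\hat\pi_n-\pi_0|+\|\hat\Lambda_n-\Lambda_0\|_\infty+\|\hat y-y\|_\infty=O_p(n^{-1/2})$. With high probability, $|\hat\xi_w(u)-\xi_w(u)|\le Kr_n$ for all $w$, $u$ and all observations.*

*(b) Over any nonrandom collection of at most $n^K$ pairs $(w,h)$, the maxima of*
$$|\sqrt n(\mathbb P_n\hat\xi_wh-P\xi_wh)-\mathbb G_n\psi_w(h)|\quad\text{and}\quad\max_{i\le n}|\hat\psi_w(h)(D_i)-\psi_w(h)(D_i)|$$
*are $O_p(n^{-1/4})$.*

*(c) $|\psi_w(h)|\le K$. With high probability, for all $w,w',h,h'$,*
$$\mathbb P_n\{\hat\psi_w(h)-\hat\psi_{w'}(h')\}^2\le K(\mathbb P_n|h-h'|+\|w-w'\|^2).$$
*Under C4, $P\psi_w(h)^2\ge c_0Ph^2$ for $w\in\mathcal W$.*

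For two rules $d,d'$, put $\iota=\{d(Z)-d'(Z)\}/2$. Then $h_d-h_{d'}=A\iota$. By Lemma 1(a), with high probability and for all $w,d,d'$,

$$|G_{n,w}(d)-G_{n,w}(d')|\le\sum_{j=1}^S|\mathbb G_n(A\xi^{(j)}\iota)|+K\sqrt n\,r_n\,\mathbb P_n|\iota|.\tag{1}$$

The second lemma is the standard stability argument for support vector machines, made uniform in $w$. Let $\mathcal M(R)$ be the set of functions $\int k_z\,d\nu(z)$, where $\nu$ is a signed measure on $\mathcal Z$ of total variation at most $R$.

**Lemma 2.** *Assume A1–A3, C1 and C2.*

*(a) For all $w,w'$, we have $f_{n,w}\in\mathcal M(K/\lambda_n)$ and $\|f_{n,w}-f_{n,w'}\|\le K\|w-w'\|/\lambda_n$. With high probability, the same holds for the functions $\hat f_{n,w}$.*

*(b) For each $w$, $\|\hat f_{n,w}-f_{n,w}\|=O_p\{1/(\lambda_n\sqrt n)\}$. With high probability,*
$$\sup_{w\in[0,1]^S}\|\hat f_{n,w}-f_{n,w}\|\le K\lambda_n^{-1}\sqrt{\log n/n}.$$

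*Proof.* For a finite measure $Q$ on the range of $(A,Z)$, let $f_Q$ minimize $Q\phi\{Af(Z)\}+\lambda_n\|f\|^2$. The general representer theorem (Steinwart and Christmann, 2008, Theorem 5.8) provides a measurable $\varrho_Q(A,Z)\in[0,1]$ such that $-\varrho_Q$ is everywhere a subgradient of $\phi$ at $Af_Q(Z)$, and

$$2\lambda_nf_Q=Q(\varrho_QAk_Z).\tag{2}$$

For another finite measure $Q'$, the element $(Q-Q')(\varrho_QAk_Z)$ is therefore a subgradient of the $Q'$-objective at $f_Q$. Strong convexity gives

$$2\lambda_n\|f_Q-f_{Q'}\|\le\|(Q-Q')(\varrho_QAk_Z)\|.\tag{3}$$

Apply (2) and (3) to the measures $h\mapsto P\xi_wh$ and $h\mapsto\mathbb P_n\hat\xi_wh$. Their weights are linear in $w$ and, with high probability, bounded. This proves (a). It also gives

$$2\lambda_n\|\hat f_{n,w}-f_{n,w}\|\le Kr_n+\|(\mathbb P_n-P)(\xi_w\varrho_QAk_Z)\|,$$

with $\varrho_Q$ nonrandom. The first claim in (b) follows from (R1). For the second, apply (R1) with $x=K\sqrt{\log n}$ on a $1/n$-net of $[0,1]^S$, and extend to all $w$ by (a). ∎

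The third lemma takes the place of a margin condition. Let $\mathcal M_\theta(R)=\mathcal M(R)$ for $\theta\neq0$. Let $\mathcal M_0(R)$ consist of those $f\in\mathcal M(R)$ with $\max_{x\in\mathcal B}|f(x,v)|\ge1/4$ for every $v\in\mathcal D$.

**Lemma 3.** *Assume C3, let $k$ be the Gaussian kernel, and fix $\theta$, with $b$ as in Theorem 2. For large $R$ there are numbers*
$$J=\{b/2+o(1)\}\frac{\log R}{\log\log R},\qquad L=(\log R)^{(b-2)/4+o(1)}\ge1,$$
*such that $\mu(|f-\theta|\le\eta)\le L\eta^{1/J}$ for all $f\in\mathcal M_\theta(R)$ and all $\eta>0$.*

*Proof.* We recall a classical estimate. If $F$ is real and smooth on a compact interval and $|F^{(m)}|\ge c>0$ there, with $m\ge1$, then

$$\operatorname{length}\{|F|\le\eta\}\le2m(\eta/c)^{1/m}.\tag{4}$$

Indeed, if this set has length $l>0$, it contains points $x_0<\dots<x_m$ with $x_j-x_i\ge(j-i)l/m$. The divided difference of $F$ at these points has modulus at least $c/m!$. Its modulus is also at most $\eta(m/l)^m\sum_j1/\{j!(m-j)!\}=\eta(2m/l)^m/m!$. This proves (4).

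*The case $\theta\ne0$.* Fix all covariates except the first, $x\in[-r,r]$. Expanding the square in the kernel gives $f=e^{-\sigma x^2}F(x)$, where $F(x)=\int_{-r}^re^{2\sigma xu}d\nu_1(u)$ and $\nu_1$ has total variation at most $R$. For even $J$,

$$|F^{(J)}(x)|\le Re^{2\sigma r^2}(2\sigma r)^J,\qquad \frac{d^J}{dx^J}e^{\sigma x^2}\ge\frac{\sigma^{J/2}J!}{(J/2)!}\ge(\sigma J/2)^{J/2}.$$

The second bound holds because that derivative is a power series in $x^2$ with nonnegative coefficients. Let $J$ be the least positive even integer with

$$|\theta|(\sigma J/2)^{J/2}\ge2Re^{2\sigma r^2}(2\sigma r)^J.$$

Then $J\log J\sim2\log R$, and the $J$th derivative of $F-\theta e^{\sigma x^2}$ has modulus at least $|\theta|(\sigma J/2)^{J/2}/2$. If $|f-\theta|\le\eta$, then $|F-\theta e^{\sigma x^2}|\le e^{\sigma r^2}\eta$. By (4), this occurs on a set of length at most $K\sqrt J\eta^{1/J}$. Fubini's theorem and C3 give the claim with $L=K\sqrt J$.

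*The case $\theta=0$.* Fix $v$ and write $f(x,v)=e^{-\sigma\|x\|^2}F(x)$, where $F(x)=\int_{\mathcal B}e^{2\sigma x'u}d\nu_v(u)$ and $\nu_v$ has total variation at most $R$. Choose $x_0\in\mathcal B$ with $|f(x_0,v)|\ge1/4$, and a unit vector $\omega\in\mathbb R^q$. The function $\Phi(\zeta)=4F(x_0+2r\zeta\omega)$ is entire, and $|\Phi(0)|\ge1$. Put

$$\ell=\log\log R,\quad B=\frac{\log R}{\ell},\quad H=\log(4R)+2\sigma r^2(1+2B),\quad J=\frac H{\log(B/\ell-1)}.$$

Then $|\Phi|\le e^H$ on $|\zeta|\le B$, and $J\sim H/\ell\sim\log R/\log\log R$.

Let $\zeta_1,\dots,\zeta_m$ be the zeros of $\Phi$ in $|\zeta|\le\ell$, counted with multiplicity, and put

$$\Psi(\zeta)=\Phi(\zeta)\Big/\prod_{j=1}^m\{(\zeta-\zeta_j)/\ell\}.$$

We have $|\Psi(0)|\ge1$. The maximum principle gives $|\Psi|\le e^H(B/\ell-1)^{-m}$ on $|\zeta|\le B$. Hence $m\le J$.

The function $H-\log|\Psi|$ is nonnegative and harmonic on $|\zeta|<\ell$, and is at most $H$ at the origin. Harnack's inequality yields $\log|\Psi|\ge-2H/(\ell-1)\ge-3J$ on $|\zeta|\le1$, for large $R$. Thus, if $\zeta\in[0,1]$, $x=x_0+2r\zeta\omega\in\mathcal B$ and $|f(x,v)|\le\eta$, then

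$$\prod_{j=1}^m|\zeta-\operatorname{Re}\zeta_j|\le\ell^m\eta',\qquad\eta'=4e^{\sigma r^2+3J}\eta.$$

Suppose that $\eta'<1$. If $m=0$, there is no such $\zeta$. If $m\ge1$, then (4) with $c=m!$ bounds the length of the set of such $\zeta$ by $2e\ell(\eta')^{1/m}\le2e\ell(\eta')^{1/J}$. The last bound is trivially valid when $\eta'\ge1$, and it is at most $K\ell\eta^{1/J}$. Integrating in polar coordinates about $x_0$, summing over $v$ and using C3 gives the claim with $L=K\ell$. ∎

### A.1 Proof of Theorem 1

Put $\bar U_\pm(z)=E(U_w\mid Z=z,A=\pm1)\ge0$, and let $\bar f$ be $f$ truncated to $[-1,1]$. Then

$$\mathcal R_{\phi,w}(f)=E\{\bar U_+\phi(f)+\bar U_-\phi(-f)\}\ge\mathcal R_{\phi,w}(\bar f)=E(\bar U_++\bar U_-)-E(\kappa_w\bar f).$$

The minimal risk over measurable functions is therefore $\mathcal R_w^*=E(\bar U_++\bar U_-)-E|\kappa_w|$, and

$$\mathcal R_{\phi,w}(f)-\mathcal R_w^*\ge E(|\kappa_w||\bar f-d_w^*|).$$

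Let $\mathcal A_w(\lambda)=\min_{f\in\mathcal F}\{\mathcal R_{\phi,w}(f)+\lambda\|f\|^2\}-\mathcal R_w^*$. The Gaussian RKHS is dense in $C(\mathcal Z)$, and hence in $L_1(\mu)$. It follows that $\mathcal A_w(\lambda)\downarrow0$ as $\lambda\downarrow0$. As a function of $w$, $\mathcal A_w(\lambda)$ is an infimum of continuous functions and so is upper semicontinuous. Dini's theorem gives

$$\sup_{w\in[0,1]^S}E(|\kappa_w||\bar f_{n,w}-d_w^*|)\le\sup_{w\in[0,1]^S}\mathcal A_w(\lambda_n)\to0.\tag{5}$$

By Lemma 2(b), the supremum over $\mathcal W$ remains $o_p(1)$ when $f_{n,w}$ is replaced by $\hat f_{n,w}$. Finally, $\operatorname{sgn}(f-\theta)\ne d_w^*$ implies $|\bar f-d_w^*|\ge1-|\theta|$. The regret formula of Section 2.2 completes the proof. ∎

### A.2 Proof of Theorem 2

Put $R=Kn^a$ and $\epsilon_n=Kn^{a-1/2}\sqrt{\log n}$. By Lemma 2, with high probability and for all $w$, both $f_{n,w}$ and $\hat f_{n,w}$ belong to $\mathcal M(R)$, and $\|\hat f_{n,w}-f_{n,w}\|_\infty\le\epsilon_n$.

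In case (i) they also belong to $\mathcal M_0(R)$ for all $w\in\mathcal W$ and large $n$. To see this, suppose that $|f_{n,w}|<1/2$ on a stratum. The expectation in (5) is then at least half the integral of $|\kappa_w|$ over that stratum. This integral is positive and continuous in $w$, so it is bounded away from zero on $\mathcal W$. That contradicts (5) for large $n$. Hence $|f_{n,w}|$ reaches $1/2$, and $|\hat f_{n,w}|$ reaches $1/4$, on every stratum.

In both cases it now suffices to bound the right side of (1) over the nonrandom class

$$\mathcal I_n=\{I(f\ge\theta)-I(f'\ge\theta):f,f'\in\mathcal M_\theta(R),\ \|f-f'\|_\infty\le\epsilon_n\}.$$

Each member vanishes outside $\{|f-\theta|\le\epsilon_n\}$. By Lemma 3,

$$\sup_{\iota\in\mathcal I_n}P|\iota|\le\delta_n:=L\epsilon_n^{1/J}=(\log n)^{\frac{b-2}4-\frac{1-2a}{ab}+o(1)}=(\log n)^{1-1/(ab)+o(1)}.\tag{6}$$

Next we bound the bracketing entropy. On each stratum, an element of $\mathcal M(R)$ is a mixture of $q$-dimensional Gaussian kernels with total variation at most $R$, so its RKHS norm is at most $R$. By (R2), $\mathcal M_\theta(R)$ has a supremum-norm $\eta$-net $\{f_j\}\subset\mathcal M_\theta(R)$ of log-cardinality at most $K\log^{q+1}(eR/\eta)$.

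For $0<x\le1$, take $\eta=(x^2/L)^J$. The brackets

$$[\,I(f_j\ge\theta+\eta),\ I(f_j\ge\theta-\eta)\,]$$

cover $\{I(f\ge\theta):f\in\mathcal M_\theta(R)\}$, and by Lemma 3 their $L_2(\mu)$-size is at most $x$. Moreover,

$$\log(eR/\eta)=\log(eR)+J\log L+2J\log(1/x)\le K\log n\,\log(e/x).$$

Hence

$$\log N_{[\,]}(x,\mathcal I_n,L_2(P))\le K\{\log n\,\log(e/x)\}^{q+1}.$$

The same bound holds for the classes $\{|\iota|\}$ and $\{A\xi^{(j)}\iota\}$, $\iota\in\mathcal I_n$. Apply (R3) to these classes with $\delta=K\delta_n$. The entropy integral is at most

$$K\sqrt{\delta_n}\{\log n\,\log(e/\delta_n)\}^{(q+1)/2}=(\log n)^{-\gamma_0+o(1)},$$

and $\delta_n\sqrt n\to\infty$. Therefore

$$\max_j\sup_{\iota\in\mathcal I_n}|\mathbb G_n(A\xi^{(j)}\iota)|=O_p\{(\log n)^{-\gamma}\},\qquad\sup_{\iota\in\mathcal I_n}\mathbb P_n|\iota|=O_p(\delta_n).\tag{7}$$

Since $\sqrt n\,r_n=O_p(1)$ and $\delta_n=o\{(\log n)^{-\gamma}\}$, (1) proves the bound on $\rho_n$. The only step that depends on the particular distribution is the use of (5), which is not needed when $\theta\ne0$. This proves uniformity in (ii).

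If $P\{\kappa_w(Z)=0\}=0$, then (5) implies $\mu(d_{n,w}\ne d_w^*)\to0$. Apply (1) to these two nonrandom rules. The inequalities of Chebyshev and Markov show that its right side is $o_p(1)$, which proves the last assertion. ∎

### A.3 Proof of Theorem 3

Fix $w$. Put $\epsilon=K_1/(\lambda_n\sqrt n)$ and $\epsilon'=\epsilon/\bar\theta_n\to0$. By Lemma 2(b), taking $K_1$ large makes the limiting probability of $\|\hat f_{n,w}-f_{n,w}\|>\epsilon$ as small as desired.

For $f$ in the unit ball $\mathcal F_1$ of $\mathcal F$, define

$$\iota_f(z,\theta)=I\{f_{n,w}(z)+\epsilon f(z)\ge\theta\}-I\{f_{n,w}(z)\ge\theta\}.$$

Let $\|\cdot\|_\Theta$ be the $L_2$ norm under the law of $\theta$. For every $z$,

$$\|\iota_f(z,\cdot)-\iota_{f'}(z,\cdot)\|_\Theta^2\le\epsilon'\|f-f'\|_\infty.\tag{8}$$

The process $f\mapsto\|\mathbb G_n(A\xi^{(j)}\iota_f)\|_\Theta$ is continuous in the supremum norm and vanishes at $f=0$. By (8) and (R1), it is sub-Gaussian for the metric $K(\epsilon'\|f-f'\|_\infty)^{1/2}$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

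$$E\sup_{f\in\mathcal F_1}\|\mathbb G_n(A\xi^{(j)}\iota_f)\|_\Theta\le K\sqrt{\epsilon'}\int_0^\infty\{\log N(x^2,\mathcal F_1,\|\cdot\|_\infty)\}^{1/2}dx\le K\sqrt{\epsilon'}.$$

The integral is finite by (R2) for the Gaussian class, and by finite dimensionality for the linear class. Also, by (8), the average of $\mathbb P_n|\iota_f|$ over $\theta$ is at most $K\epsilon'$ for every $f\in\mathcal F_1$.

Take $f=(\hat f_{n,w}-f_{n,w})/\epsilon$, which does not depend on $\theta$. Markov's inequality, applied conditionally on the data, shows that $\mathbb P_n|\iota_f|=O_p(\epsilon')$ and that the right side of (1) is $O_p(\sqrt{\epsilon'})$. Taking the maximum over the finite set $\mathcal W$ completes the proof. ∎

### A.4 Proof of Theorem 4

Put $\hat m_n=\mathbb P_n(\hat\xi_wAk_Z)$ and $m_n=P(\xi_wAk_Z)=E\{\kappa_w(Z)k_Z\}$. In cases (i) and (ii), $m_n=0$.

*Step 1: the distributions in case (iii).* Let $Z$ be uniform on $[-1,1]$, with orthonormal Legendre polynomials $\varphi_j$. Let $V\sim N\{0,1/(2\sigma)\}$, so that $Ee^{2\sigma zV}=e^{\sigma z^2}$. Define

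$$\Pi(z)=\sum_{j<J}\varphi_j(z)E\varphi_j(V).$$

Then $E\{Z^j\Pi(Z)\}=EV^j$ for $j<J$. The bounds $|\varphi_j(z)|\le\{K(1+|z|)\}^j$ and $E|V|^j\le K^jj^{j/2}$ give $|\Pi|\le K^JJ^{J/2}$ on $[-1,1]$. Comparing power series, for $|z|\le1$,

$$\big|E\{\Pi(Z)e^{2\sigma zZ}\}-e^{\sigma z^2}\big|\le\sum_{j\ge J}\frac{(2\sigma)^j}{j!}(K^JJ^{J/2}+K^jj^{j/2})\le K^JJ^{-J/2}.$$

Choose integers $J\sim\log n/(2\log\log n)$ and put $\kappa_n(z)=2\lambda_n\theta e^{\sigma z^2}\Pi(z)$. With this treatment effect,

$$\|\kappa_n\|_\infty+\sqrt n\|m_n-2\lambda_n\theta\|_\infty\le n^{1/4-a+o(1)}\to0.\tag{9}$$

To realize $\kappa_n$, take $\pi_0=1/2$, with no censoring or absorption before $\tau$. Let the process start in state 1 and move to state 2 at time $\tau/2$ with probability $1/2+A\kappa_n(Z)/\tau$, with no other transitions. Let $w$ be the second unit vector. Then $\kappa_w=\kappa_n$, and all the conditions hold for large $n$ with a fixed small $c_0$. These laws converge in total variation to the corresponding law with no treatment effect.

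*Step 2: each constant rule is selected with positive probability.* Let $\mathcal Z_0$ be the support of $\mu$. If $|\hat m_n|<2\lambda_n$ on $\mathcal Z_0$, then $\hat m_n/(2\lambda_n)$ satisfies the optimality condition (2) with $\varrho_Q=1$ at the data points. It therefore equals $\hat f_{n,w}$.

The process $\sqrt n(\hat m_n-m_n)$ has RKHS norm $O_p(1)$, so by (R2) it is tight in $C(\mathcal Z_0)$. By Lemma 1(b) and the central limit theorem, it converges weakly to a centered Gaussian process $\Gamma$.

For a signed measure $\nu\ne0$ on $\mathcal Z_0$, put $f_\nu=\int k_z\,d\nu(z)$. Lemma 1(c) gives

$$\operatorname{Var}\Big(\int\Gamma\,d\nu\Big)\ge c_0Ef_\nu(Z)^2.$$

The right side is positive. Otherwise $f_\nu$ would vanish on $\mathcal Z_0$, so that $\|f_\nu\|^2=\int f_\nu\,d\nu=0$. Then $\nu$ would annihilate the RKHS, which is dense in $C(\mathcal Z_0)$. The support of a centered Gaussian measure is a closed subspace, so $\Gamma$ has full support in $C(\mathcal Z_0)$.

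In cases (i) and (iii), choose $0<\eta<2(1-|\theta|)\liminf\sqrt n\lambda_n$ and put

$$E_n^\pm=\{0<\pm\sqrt n(\hat m_n-2\lambda_n\theta)<\eta\ \text{ on }\mathcal Z_0\}.$$

In case (ii), put $E_n^\pm=\{\bar\theta<\pm\hat m_n/(2\lambda_n)<1\text{ on }\mathcal Z_0\}$. By full support and the portmanteau theorem, together with (9) in case (iii), there is $c_1>0$ such that $P(E_n^\pm)\ge c_1$ for large $n$. On $E_n^\pm$ we have $\hat d_{n,w}=\pm1$ throughout $\mathcal Z_0$.

*Step 3: conclusion.* By conditioning, we may take $d_n$ nonrandom. Choose a constant rule $d^\circ\in\{-1,1\}$ with $\mu(d_n\ne d^\circ)\ge1/2$. By Lemma 1,

$$G_{n,w}(d^\circ)-G_{n,w}(d_n)=\mathbb G_n\psi_w(h_{d^\circ}-h_{d_n})+o_p(1),$$

where the summands are bounded and have variance at least $c_0/2$. By the Berry–Esseen theorem, this difference lies in $[-x,x]$ with probability at most $Kx+o(1)$, uniformly in $d_n$. Therefore

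$$P\{|G_{n,w}(\hat d_{n,w})-G_{n,w}(d_n)|>x\}\ge c_1-Kx-o(1),$$

which is bounded away from zero for small $x>0$. ∎

### A.5 Proof of Theorem 5

Integrate the derivative of the hinge loss along segments in $\mathcal F$. This shows that the difference between the empirical and population surrogate risks is Lipschitz in $f$, with constant

$$\omega_n=\sup_{w,f}\big\|\mathbb P_n[\hat\xi_wAk_ZI\{Af(Z)<1\}]-P[\xi_wAk_ZI\{Af(Z)<1\}]\big\|.$$

Half-spaces form a VC class, so Lemma 1(a) gives $\omega_n=O_p(n^{-1/2})$. Adding the strong convexity inequalities for the two objectives gives $\|\hat f_{n,w}-f_{n,w}\|\le\omega_n/(2\lambda_n)$.

Every subsequence has a further subsequence along which, almost surely, $\omega_n\to0$, and also $\omega_n/\lambda_n\to0$ in case (i). Fix such a realization and any sequence $w_n\to w$ in $\mathcal W$. After subtracting their values at $f=0$, both penalized objectives at $w_n$ converge locally uniformly to $\mathcal R_{\phi,w}-\mathcal R_{\phi,w}(0)$. They are convex, and the limit has a nonempty compact set of minimizers. Hence $\hat f_{n,w_n}$ and $f_{n,w_n}$ approach that set.

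Along a further subsequence both converge, and under either (i) or (ii) their limits coincide. The common limit is nonzero $\mu$-almost everywhere, so dominated convergence gives $\mu(\hat d_{n,w_n}\ne d_{n,w_n})\to0$. By compactness of $\mathcal W$,

$$\sup_{w\in\mathcal W}\mu(\hat d_{n,w}\ne d_{n,w})=o_p(1).$$

The Glivenko–Cantelli property gives the same conclusion with $\mathbb P_n$ in place of $\mu$. The classes $\{A\xi^{(j)}I(f\ge0):f\in\mathcal F\}$ are Donsker, so asymptotic equicontinuity and (1) give $\rho_n=o_p(1)$. In case (ii), the argument is unchanged if the population objective has no penalty. This proves the last assertion. ∎

### A.6 Proof of Theorem 6

Let $[w]$ be a nearest point to $w$ in $\mathcal W_n$. Put $\ell_n=1+\log|\mathcal W_n|$ and

$$\rho_n'=\sup_{w\in\mathcal W}|G_{n,w}(\hat d_{n,w})-G_{n,[w]}(d_{n,[w]})|,\qquad\delta_n'=n^{-1/2}+\sup_{w\in\mathcal W}\mathbb P_nI(\hat d_{n,w}\ne d_{n,[w]}).$$

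We claim that

$$\rho_n'+\sqrt{\ell_n\delta_n'}=o_p(\ell_n^{-1/2}).\tag{10}$$

For finite $\mathcal W$, this was shown in A.2, A.3 and A.5. Otherwise, Lemma 2 gives $\sup_w\|\hat f_{n,w}-f_{n,[w]}\|_\infty\le\epsilon_n$ with high probability, after enlarging the constant in $\epsilon_n$. Thus (7) applies. Also, $|G_{n,w}(d)-G_{n,[w]}(d)|\le Kn^{-1/2}$ for all $w$ and $d$, with high probability. The condition on $a$ gives $\gamma_0>1/2$ and, by (6), $\delta_n=o\{(\log n)^{-2}\}$. Since $\ell_n=O(\log n)$, (10) follows.

If $\theta$ is random, apply Lemma 1 and (R4) below conditionally on $\theta$; their bounds do not depend on the rules involved. For $w\in\mathcal W_n$, put

$$s_w^2=P\psi_w(h_{d_{n,w}})^2\ge c_0^2,\qquad\bar\psi_w=\psi_w(h_{d_{n,w}})/s_w.$$

Lemma 1(b,c) and Hoeffding's inequality give

$$\sup_{w\in\mathcal W}|\hat s_w-s_{[w]}|=O_p(\sqrt{\delta_n'}),\qquad\max_{w\in\mathcal W_n}\mathbb P_n\Big\{\frac{\hat\psi_w(h_{\hat d_{n,w}})}{\hat s_w}-(\bar\psi_w-\mathbb P_n\bar\psi_w)\Big\}^2=O_p(\delta_n').\tag{11}$$

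Let $T_n=\sup_{w\in\mathcal W}|G_{n,w}(\hat d_{n,w})|/\hat s_w$. Let $T_{0n}=\max_{w\in\mathcal W_n}|\mathbb G_n\bar\psi_w|$, and let $T_{0n}^*$ be its multiplier version in (R4). Since $T_{0n}=O_p(\sqrt{\ell_n})$, Lemma 1(b) and (11) give

$$|T_n-T_{0n}|=O_p\big(\rho_n'+\sqrt{\ell_n\delta_n'}\big).$$

The Gaussian maximal inequality and (11) give $E(|T_n^*-T_{0n}^*|\mid\text{data},\theta)=O_p(\sqrt{\ell_n\delta_n'})$. By (10), both differences are $o_p(\ell_n^{-1/2})$.

By (R4), including its bound on the increments of $F_n$, the distribution function of $T_n$ and the conditional distribution function of $T_n^*$ are both uniformly close to $F_n$, in probability. Hence, for every small $x>0$, $\hat c_\alpha$ lies with high probability between the $1-\alpha-x$ and $1-\alpha+x$ quantiles of the continuous function $F_n$. It follows that $|P(T_n\le\hat c_\alpha)-(1-\alpha)|\le x+o(1)$. All the bounds are uniform in the settings of Theorems 2(ii) and 3. ∎

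## Appendix B: The Influence Functions and Their Empirical Versions

This appendix proves Lemma 1.

*Part (a).* Chebyshev's inequality controls $\hat\pi_n$, and the Dvoretzky–Kiefer–Wolfowitz inequality controls $\hat y$. By C1, $\Lambda_0(\tau)\le\log(1/c_0)$. On the event $\hat y(\tau)\ge c_0/2$,

$$\hat\Lambda_n(t)-\Lambda_0(t)=\int_0^t\frac{d\,\mathbb P_nM(u)}{\max\{\hat y(u),c_0/2\}}.$$

The right side is a martingale with variance at most $K/n$. Doob's inequality gives $r_n=O_p(n^{-1/2})$. The bound on $\hat\xi_w(u)$ follows from the mean value theorem.

*Part (b).* Write $h=h^+-h^-$. The families $\{\xi_w(u)h^\pm:u\in[0,\tau]\}$ are bounded and monotone in $u$, so each is covered by $Kn$ brackets of $L_1(P)$-size $1/n$. Hoeffding's inequality and a union bound give, simultaneously for all pairs in the collection,

$$\sup_u|(\mathbb P_n-P)\xi_w(u)h|+|(\mathbb P_n-P)(\xi_whA/g)|=O_p(\sqrt{\log n/n}).\tag{12}$$

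Taylor's formula and Fubini's theorem yield

$$\hat\xi_w-\xi_w=-\frac{\xi_wA}g(\hat\pi_n-\pi_0)+\int_0^\tau\xi_w(u)\,d(\hat\Lambda_n-\Lambda_0)(u)+O(r_n^2).$$

Multiply by $h$ and average. By (12), the first term gives the treatment-probability term of $\mathbb P_n\psi_w(h)$, with error $O_p(\sqrt{\log n}/n)$.

For the second term, put $\beta(u)=P\{\xi_w(u)h\}/y(u)$ and $\chi(u)=\xi_w(u)h-\beta(u)I(\tilde T\ge u)$, so that $P\chi(u)=0$. The term equals

$$\int_0^\tau\Big(\beta+\frac{\mathbb P_n\chi}{\hat y}\Big)d\,\mathbb P_nM=\mathbb P_n\int_0^\tau\beta\,dM+V_n+O_p\Big(\frac{\sqrt{\log n}}n\Big),\qquad V_n=\frac1{n^2}\sum_{i,j}\int_0^\tau\frac{\chi_i}y\,dM_j .$$

Here we used (12), part (a), and the fact that $M$ has total variation at most $K$.

The summands of $V_n$ are bounded. For $i\ne j$, they have mean zero given either observation. In the expansion of $EV_n^{2m}$, a term therefore vanishes if some index occurs only once. At most $K_mn^{2m}$ terms remain, so $EV_n^{2m}\le K_mn^{-2m}$ and

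$$P(|V_n|>n^{-3/4})\le K_mn^{-m/2}.$$

For large $m$, a union bound over the collection proves the first claim.

For the second claim, (12) and part (a) show that the terms of $\hat\psi_w(h)-\psi_w(h)$ outside the integral are $O_p(\sqrt{\log n/n})$. The same holds for $\|\hat\beta-\beta\|_\infty$, where $\hat\beta$ is the empirical version of $\beta$. The difference of the integrals is

$$\int_0^\tau(\hat\beta-\beta)\,d\hat M_i-\int_0^{\tilde T_i}\beta\,d(\hat\Lambda_n-\Lambda_0).$$

Both $\beta$ and, with high probability, all the $\hat M_i$ have total variation at most $K$. Integration by parts bounds this difference by $K(\|\hat\beta-\beta\|_\infty+r_n)$, as required.

*Part (c).* Boundedness is immediate from the formula for $\psi_w(h)$. The function $\hat\psi_w(h)$ is bilinear in $(w,h)$. With high probability it satisfies

$$|\hat\psi_w(h)|\le K\|w\|(|h|+\mathbb P_n|h|)$$

for all $w\in\mathbb R^S$ and all bounded $h$. This gives the stated inequality.

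Finally, by C1, the integral with respect to $M$ has mean zero given $(X,A,Z)$. Hence $E\{\psi_w(h)\mid X,A,Z\}$ equals $U_wh/g$ plus a function of $A$. Since $g\le1$, condition C4 gives

$$P\psi_w(h)^2\ge E\{\operatorname{Var}(U_w\mid A,Z)h^2/g^2\}\ge c_0Ph^2.\qquad∎$$
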